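# DETAILED BALANCE FOR RANDOM IMPUTATION: THE GLOBAL BEHAVIOUR OF THE STOCHASTIC EM ALGORITHM FOR GAUSSIAN COMPLETE DATA WITH KNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the stochastic EM (SEM) algorithm, with $M$ imputations per iteration, when the complete data follow a Gaussian linear model with known covariance. The data may be made incomplete by any known mechanism, and the likelihood $L$ may have any number of local maxima. We show that the SEM chain is reversible, give its stationary distribution in closed form, and prove that it is ergodic if and only if $L^{2M}$ is integrable.

Under a drift condition, we then find the threshold for global convergence. Let $d$ be the depth of the deepest well of $\log L$ containing no global maximizer, and use $\lceil c\log t\rceil$ imputations at iteration $t$. If $2cd<1$, the likelihood converges in probability to its global maximum from every starting point. If $2cd>1$, the algorithm is trapped with positive probability. We also determine the relaxation time, up to polynomial factors in fixed dimension under the drift condition and a local bound on the missing information, and up to a logarithm of the dimension under convex censoring. Finally, every other regular exponential family admits incomplete-data problems in which SEM concentrates far below the maximum of the likelihood.

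*Keywords:* STOCHASTIC EM; MONTE CARLO EM; REVERSIBLE MARKOV CHAIN; GLOBAL MAXIMUM; SIMULATED ANNEALING; MISSING DATA

## 1. Introduction

The SEM algorithm completes the data by a random draw from the current fit and refits the model by maximum likelihood (ML). It was proposed in order to free the EM algorithm from saddle points and from its starting position. Celeux, Diebolt (1988) supported this aim with experiments and a local theorem. They left three tasks to be carried out model by model: proving ergodicity, locating the mean of the stationary distribution, and showing that its variance vanishes. The obstacle is that this distribution is defined only implicitly. In particular, nothing in its definition says that it favours the global maximum of the likelihood.

This article removes the obstacle when the complete data are Gaussian with known covariance. The class contains probit, censored and grouped regression with known variance, real phase retrieval, shuffled regression and multireference alignment. It also contains Gaussian mixtures with unknown means, if the complete data are suitably enlarged. Unknown variances are not covered. Our central result is Theorem 4: under a drift condition, random imputation alone leads to the global maximum, with no acceptance step and no evaluation of the likelihood, and the critical rate of growth of the number of imputations is explicit.

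Section 2 presents the model and the identity on which everything rests. Subsection 3.1 reviews earlier work. Subsection 3.2 treats ergodicity and the stationary distribution, Subsection 3.3 the time scales, and Subsection 3.4 global convergence. Section 4 shows that no other regular exponential family has the same concentration property. Section 5 details convex censoring, and Section 6 gives illustrations.

## 2. Presentation of the model and of the algorithms

### 2.1. *Gaussian complete data*

The complete data $\mathbf y$ are $\mathcal N(X\beta,V)$, where $V$ is known and positive definite and $X$ has full column rank $p$. The observed data $\mathbf x$ are obtained from $\mathbf y$ by a mechanism, possibly random, which does not depend on $\beta$. Fix a normalization $N\ge1$, usually the number of records. After a linear change of parameter $\beta\to\theta$, the complete-data ML estimate $S$ is $\mathcal N(\theta,I/N)$. The complete-data likelihood ratio with respect to $\theta=0$ is then $\exp\{N(\theta\cdot S-|\theta|^2/2)\}$.

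Let $\mu$ be the conditional law of $S$ given $\mathbf x$ when $\theta=0$, and put

$$\Lambda(\theta)=\frac1N\log\int e^{N\theta\cdot s}\mu(ds),\qquad \ell(\theta)=\Lambda(\theta)-\frac{|\theta|^2}{2}.$$

For almost all $\mathbf x$, the function $\Lambda$ is finite everywhere, and we assume this. It is then smooth and convex. By Bayes' formula, the observed likelihood, normalized by $L(0)=1$, is $L=e^{N\ell}$. The conditional law of $S$ given $\mathbf x$ under $\theta$ is $e^{N(\theta\cdot s-\Lambda(\theta))}\mu(ds)$.

When $\ell$ attains its maximum, we denote this maximum by $\ell^*$ and the set of maximizers by $\Theta^*$, and we put $L^*=e^{N\ell^*}$.

### 2.2. *The EM and SEM iterations*

The iteration $\theta^t\to\theta^{t+1}$ with $M$ imputations is:

*S-step:* draw $M$ independent completions of $\mathbf x$ under $\theta^t$.

*M-step:* maximize the average of their log-likelihoods, that is, average the $M$ values of $S$.

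The case $M=1$ is SEM proper. The general case is the Monte Carlo EM algorithm of Wei, Tanner (1990). Put $n=NM$, and let $\mu_M$ be the law of the mean of $M$ independent draws from $\mu$. The transition kernel is

$$P(\theta,ds)=e^{n(\theta\cdot s-\Lambda(\theta))}\mu_M(ds).\tag{2.2.1}$$

Its mean is the EM operator $T\theta=\nabla\Lambda(\theta)=\theta+\nabla\ell(\theta)$, and its variance is $\nabla^2\Lambda(\theta)/n$. The matrix $\nabla^2\Lambda$ is the fraction of missing information.

Convexity of $\Lambda$ gives

$$\ell(s)\ge \ell(\theta)+\nabla\ell(\theta)\cdot(s-\theta)-|s-\theta|^2/2.\tag{2.2.2}$$

Hence $\ell\ge\ell(\theta)$ on the segment $[\theta,T\theta]$, and $\ell(T\theta)\ge\ell(\theta)+|\nabla\ell(\theta)|^2/2$.

### 2.3. *Detailed balance*

Define

$$\omega(d\theta)=e^{n\Lambda(\theta)}\mu_M(d\theta),\qquad Q(d\theta,ds)=e^{n\theta\cdot s}\mu_M(d\theta)\mu_M(ds),\qquad Z=\omega(\mathbb R^p)\le\infty.$$

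By (2.2.1), $Q(d\theta,ds)=\omega(d\theta)P(\theta,ds)$. Since $Q$ is symmetric, **$P$ is reversible with respect to $\omega$**. Thus $P$ is a self-adjoint contraction of $L^2(\omega)$, with Dirichlet form

$$\mathcal E(f)=\langle f,f-Pf\rangle_\omega=\frac12\iint (f(\theta)-f(s))^2\,Q(d\theta,ds).$$

**Lemma 1**

*The operator $P$ is positive semidefinite. For every $\tau,\theta\in\mathbb R^p$, every Borel set $E$, and every closed cube $U$ of side $n^{-1/2}$,*

$$Q(d\theta,ds)=\exp\{2n\ell(\tau)+n(\theta-\tau)\cdot(s-\tau)\}\,P(\tau,d\theta)P(\tau,ds),\tag{2.3.1}$$

$$\int_E e^{2n\ell(\tau)}d\tau=\iint\Big\{\int_E e^{-n(\theta-\tau)\cdot(s-\tau)}d\tau\Big\}Q(d\theta,ds),\tag{2.3.2}$$

$$P(\theta,ds)\le\exp\{-2n\ell(\theta)+n|s-T\theta|^2/4\}\,\omega(ds),\tag{2.3.3}$$

$$\int_U e^{-2n\ell}\,d\omega\le e^{p/2}.\tag{2.3.4}$$

*Proof:* Put $k(z,\theta)=\exp\{-n|z-\theta|^2+n|\theta|^2/2\}$. A Gaussian integral gives

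$$e^{n\theta\cdot s}=(2n/\pi)^{p/2}\int k(z,\theta)k(z,s)\,dz.\tag{2.3.5}$$

So $\langle f,Pf\rangle_\omega$ is the integral of a square.

Identity (2.3.1) follows by substituting (2.2.1). Move the factor $e^{n(\theta-\tau)\cdot(s-\tau)}$ to the left and integrate in $(\theta,s)$, then in $\tau$, to obtain (2.3.2).

Next, (2.2.1) can be written

$$P(\theta,ds)=\exp\{-n(\ell(\theta)+\ell(s)+|s-\theta|^2/2)\}\,\omega(ds).\tag{2.3.6}$$

We have $\nabla\ell(\theta)\cdot(s-\theta)=|\nabla\ell(\theta)|^2+\nabla\ell(\theta)\cdot(s-T\theta)\ge-|s-T\theta|^2/4$. Together with (2.2.2), this gives (2.3.3).

Finally, let $\theta$ minimize $\ell$ on $U$. Then (2.3.6) gives $e^{-2n\ell(s)}\omega(ds)\le e^{p/2}P(\theta,ds)$ on $U$. ∎

## 3. Convergence properties of SEM

### 3.1. *Earlier results*

The general theory of EM yields convergence to stationary points (Wu (1983)). Global results exist for particular mixtures. Examples are over-parameterized gradient EM under separation (Zhou, Xu, Fazel, Du (2025)) and population EM on the line (arXiv:2612.34252).

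For SEM, Celeux, Diebolt (1988) prove asymptotic normality of the stationary distribution on a region where EM contracts to a unique fixed point. Diebolt, Celeux (1993) treat mixing proportions. Nielsen (2000) obtains the general Gaussian limit under ergodicity and tightness hypotheses.

For Monte Carlo EM, the results of Chan, Ledolter (1995) and Fort, Moulines (2003) concern local maximizers or stationary points. Methods aimed at the global maximum modify the algorithm, by a Metropolis step (Gaetan, Yao (2003)) or by sampling the parameter (Doucet, Godsill, Robert (2002)). We know of no earlier sharp criterion for global convergence of the unmodified algorithm.

Several of our tools are borrowed. The symmetry used in Subsection 2.3 is the one found by Peretto (1984) for parallel spin dynamics, and it also underlies kernel random walks (Coifman, Lafon (2006)). Theorem 4 is an analogue of the cooling theorem of Hajek (1988). The path method comes from Holley, Stroock (1988) and Diaconis, Stroock (1991). The use of a drift function in a Poincaré inequality follows Bakry, Barthe, Cattiaux, Guillin (2008).

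### 3.2. *Ergodicity and the stationary distribution*

The first theorem needs no assumption beyond those of Subsection 2.1.

**Theorem 1**

*(i) We have*
$$(n/2\pi)^{p/2}\int L^{2M}\le Z\le(n/\pi)^{p/2}\int L^{2M}.$$

*(ii) If $\int L^{2M}<\infty$, then from every starting point the law of $\theta^t$ converges in total variation to $\psi=\omega/Z$. Otherwise $P^t(\theta,K)\to0$ for every $\theta$ and every compact $K$.*

*(iii) If $\int L^{2M}<\infty$, then $L$ tends to $0$ at infinity, and for every $u>0$*
$$\psi\{L\le e^{-u}L^*\}\le e^{-Mu}\,\frac{\int (L/L^*)^M}{\int (L/L^*)^{2M}}.$$

*Proof:* (i) For $E=\mathbb R^p$, the inner integral in (2.3.2) equals $(\pi/n)^{p/2}e^{n|\theta-s|^2/4}$. This gives the upper bound.

For the lower bound, put $\bar k(z)=\int k(z,\theta)\mu_M(d\theta)$. By (2.3.5), $Z=(2n/\pi)^{p/2}\int \bar k^2$. Moreover, $e^{n\ell}$ is $2^{p/2}$ times the convolution of $\bar k$ with the $\mathcal N(0,I/2n)$ density. Young's inequality gives $\int e^{2n\ell}\le2^p\int\bar k^2=(2\pi/n)^{p/2}Z$.

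(ii) Since $0\le P\le I$, the spectral theorem shows that $P^tf$ converges in $L^2(\omega)$ to the projection of $f$ on the invariant functions. An invariant function has $\mathcal E(f)=0$. It is therefore constant, because $Q$ is equivalent to $\omega\otimes\omega$. The limit is thus $\int f\,d\omega/Z$ if $Z<\infty$, and $0$ otherwise.

The law of $\theta^1$ has a density $g\in L^1(\omega)$, and that of $\theta^{t+1}$ has density $P^tg$. The operator $P$ contracts $L^1(\omega)$, and $L^1\cap L^2$ is dense in $L^1$. Since $\omega(K)<\infty$, both assertions follow.

(iii) By (2.2.2) and Jensen's inequality, the integral of $e^{2n\ell}$ over the unit ball centred at $\theta$ is at least a constant times $e^{2n\ell(\theta)}$. Hence $L\to0$ at infinity. By Fubini's theorem,

$$\int e^{-n\ell}d\omega=\int e^{n|s|^2/2}\mu_M(ds)=(n/2\pi)^{p/2}\int L^M.$$

With (i), this gives $\int L^{-M}d\psi\le\int L^M/\int L^{2M}$. Apply Markov's inequality. ∎

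The next theorem locates the mean and the variance of $\psi$. It places no restriction on the number of local maxima.

**Theorem 2**

*Consider a sequence of problems with $p$ fixed and $n\to\infty$. Suppose there are points $\hat\theta_n$, a constant $c>0$ and a matrix $F$ such that*

- *$\ell_n(\theta)\le\ell_n(\hat\theta_n)-c|\theta-\hat\theta_n|^2$ for all $\theta$;*
- *$\nabla^2\Lambda_n(\hat\theta_n+h/\sqrt n)\to F$, locally uniformly in $h$.*

*Then, under $\psi$, the vector $\sqrt n(\theta-\hat\theta_n)$ converges to $\mathcal N(0,F(I-F^2)^{-1})$, in law and with all its moments.*

*Proof:* We may assume $\gamma=1-2c\in(0,1)$. Let $\xi,\xi'$ be independent copies of $\sqrt n(s-\hat\theta_n)$ under $P(\hat\theta_n,ds)$. Their log-Laplace transform is

$$n\{\ell_n(\hat\theta_n+h/\sqrt n)-\ell_n(\hat\theta_n)\}+|h|^2/2.$$

It is at most $\gamma|h|^2/2$, and it tends to $h^TFh/2$. By (2.3.1) with $\tau=\hat\theta_n$, the Laplace transform of $\sqrt n(\theta-\hat\theta_n)$ under $\psi$ is

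$$E\,e^{h\cdot\xi+\xi\cdot\xi'}\big/E\,e^{\xi\cdot\xi'}.$$

Take $q>1$ with $q\gamma<1$. Then $E(e^{q\xi\cdot\xi'}\mid\xi)\le e^{\gamma q^2|\xi|^2/2}$. Writing $e^{\alpha|\xi|^2/2}$ as a Gaussian average of exponentials gives $Ee^{\alpha|\xi|^2/2}\le(1-\alpha\gamma)^{-p/2}$ whenever $\alpha\gamma<1$. Hence $e^{h\cdot\xi+\xi\cdot\xi'}$ is bounded in $L^q$.

We may therefore pass to the limit, with $\xi,\xi'$ independent $\mathcal N(0,F)$. The ratio becomes $\exp\{h^TF(I-F^2)^{-1}h/2\}$. ∎

*Remarks:*

(i) The limiting variance is the known one (Nielsen (2000)). What is added is that ergodicity and tightness are consequences of the shape of the likelihood.

(ii) For fixed data and $M\to\infty$, the hypotheses hold under (A1) below whenever the global maximizer is unique and nondegenerate.

### 3.3. *The time scales*

*Notation and assumptions:*

(A1) There are $\rho\in[0,1)$ and $b\ge0$ such that, for $M=1$ and all $\theta$, $\int|s|P(\theta,ds)\le\rho|\theta|+b$.

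By convexity, the same bound then holds for every $M$. Let $D$ be the closed ball of centre $0$ and radius $2(b+1)/(1-\rho)$.

(A2) $\|\nabla^2\Lambda\|\le B$ on $D$, where $B\ge1$.

For fixed data, (A2) always holds for some $B$ independent of $M$. In this subsection, $C$ and $c$ denote positive constants depending only on $p,\rho,b,B$.

By (A1), $|T\theta|\le\rho|\theta|+b$. Consequently

$$|\nabla\ell(\theta)|\le2|\theta|+b,\qquad \ell(\theta)\le b|\theta|-(1-\rho)|\theta|^2/2.\tag{3.3.1}$$

Moreover, $\ell$ decreases strictly along rays outside $D$. So the chain is ergodic, and all critical points of $\ell$ lie in $D$.

Let $h(\theta,\tau)$ be the supremum, over continuous paths from $\theta$ to $\tau$, of the minimum of $\ell$ along the path. For a nonempty set $G\subset\Theta^*$, put

$$\Gamma(G)=\sup_\theta\Big\{\ell(\theta)-\sup_{\tau\in G}h(\theta,\tau)\Big\}.$$

Radial projection on $D$ does not decrease $\ell$. We may therefore restrict $\theta$ and the paths to $D$, and $\Gamma(G)$ is finite.

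Write $\Gamma=\Gamma(\Theta^*)$, and $\Gamma^*=\Gamma(\{\theta^*\})$ for a fixed $\theta^*\in\Theta^*$. Thus $\Gamma$ is the depth of the deepest well containing no global maximizer, while $\Gamma^*$ also counts the barriers between global maximizers.

The relaxation time is $t_{\rm rel}=1/(1-\lambda)$, where $\lambda$ is the norm of $P$ on the centred functions of $L^2(\psi)$. Since $P\ge0$, it is the smallest number $\ge1$ such that $Z\operatorname{Var}_\psi f\le t_{\rm rel}\,\mathcal E(f)$ for all $f$.

**Theorem 3**

*Suppose that (A1) and (A2) hold.*

*(i) For $0\le u\le1$, $\ \psi\{\ell\le\ell^*-u\}\le Cn^{p/2}e^{-2nu}$.*

*(ii) The relaxation time satisfies*
$$c\,n^{-p}e^{2n\Gamma^*}\le t_{\rm rel}\le C\,n^{3p/2}e^{2n\Gamma^*}.$$

*(iii) Let $A=\{\ell\ge\ell^*-pB/n\}$. For all $\varepsilon,R>0$ there is a constant $C'$, depending only on $p,\rho,b,B,\varepsilon,R$, with the following property. From any $|\theta^0|\le R$, the chain enters $A$ within $C'n^{1+3p/2}e^{2n\Gamma}$ iterations with probability at least $1-\varepsilon$.*

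We need three lemmas. The first bounds the flow out of a well.

**Lemma 2**

*Let $a\ge\min_D\ell-1$. Then $\omega\{\ell\le a\}\le Cn^{p/2}e^{2na}$. If $W$ is a connected component of $\{\ell>a\}$, then $Q(W\times W^c)\le Cn^pe^{2na}$.*

*Proof:* By (3.3.1), $a\ge-C$. On $\{\ell\le a\}$ we therefore have $e^{2n(\ell-a)}\le e^{2(\ell-a)}\le Ce^{-|\theta|}$. The first bound follows by summing (2.3.4) over a grid of cubes.

For the second, let $E$ be the $1/n$-neighbourhood of $\partial W$. We have $\ell=a$ on $\partial W$. By (3.3.1), $E$ lies in a ball of radius $C$ and $\ell\le a+C/n$ on $E$. The left side of (2.3.2) is thus at most $Ce^{2na}$.

If $\theta\in W$ and $s\notin W$, the segment $[\theta,s]$ contains a point $\tau_0\in\partial W$, and $(\theta-\tau_0)\cdot(s-\tau_0)\le0$. The mean of $(\theta-\tau)\cdot(s-\tau)$ over the ball $|\tau-\tau_0|\le1/n$ is then at most $n^{-2}$. By Jensen's inequality, the inner integral of (2.3.2) is at least $cn^{-p}$. ∎

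Put $r=(2pB/n)^{1/2}$. For $\tau\in D$, let $\nu_\tau$ be $P(\tau,\cdot)$ conditioned on $\{|s-T\tau|\le r\}$. By (A2) and Markov's inequality, this event has probability at least $1/2$.

**Lemma 3**

*If $\tau,\tau'\in D$ and $|\tau-\tau'|\le2\sqrt{p/n}$, then $\nu_\tau\otimes\nu_{\tau'}\le Ce^{-2n\ell(\tau)}Q$.*

*Proof:* The map $T$ is $B$-Lipschitz on $D$. So on the support of $\nu_\tau\otimes\nu_{\tau'}$, both $s$ and $s'$ are within $Cn^{-1/2}$ of $T\tau$. By convexity of $\Lambda$,

$$\frac{dP(\tau',\cdot)}{dP(\tau,\cdot)}(s')\le\exp\{n(\tau'-\tau)\cdot(s'-T\tau)\}\le C.$$

Also $-(s-\tau)\cdot(s'-\tau)\le|s-s'|^2/4\le C/n$. Now apply (2.3.1). ∎

**Lemma 4**

*Let $G\subset\Theta^*$ be nonempty and $f\in L^2(\omega)$. Suppose that $\int f\,d\nu_\tau=0$ for all $\tau\in G$. Then*

$$\int f^2d\omega\le Cn^{3p/2}e^{2n\Gamma(G)}\,\mathcal E(f).$$

*Proof:* Cover $D$ by a grid of closed cubes of side $n^{-1/2}$. At most $Cn^{p/2}$ of them meet $D$. For such a cube $U$, let $\tau_0$ maximize $\ell$ on $U\cap D$. Choose a path in $D$ from $\tau_0$ to $G$ along which $\ell\ge\ell(\tau_0)-\Gamma(G)-1/n$.

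The cubes met by this path form a connected family. Take a shortest chain of touching cubes between the two ends, and one point of the path in each. This gives points $\tau_0,\dots,\tau_J$ of the path with $\tau_J\in G$, $J\le Cn^{p/2}$ and $|\tau_j-\tau_{j-1}|\le2\sqrt{p/n}$.

For $\theta\in U\cap D$, put $\tau_{-1}=\theta$ and let $S_j\sim\nu_{\tau_j}$ be independent, $-1\le j\le J$. Since $Ef(S_J)=0$,

$$f(\theta)^2\le 2E(f(\theta)-f(S_{-1}))^2+2(J+1)\sum_{j=0}^JE(f(S_{j-1})-f(S_j))^2.$$

As $\nu_\theta\le2P(\theta,\cdot)$, the first term has integral at most $8\mathcal E(f)$ over $D$. For $j\ge0$ we have $\ell(\tau_j)\ge\ell(\theta)-\Gamma(G)-1/n$. By Lemma 3, each term of the sum is at most $Ce^{2n\Gamma(G)}e^{-2n\ell(\theta)}\mathcal E(f)$. Integrating with (2.3.4) gives

$$\int_Df^2d\omega\le Cn^{3p/2}e^{2n\Gamma(G)}\mathcal E(f).\tag{3.3.2}$$

To leave $D$, put $v(\theta)=1+|\theta|$. By (A1), $1-Pv/v\ge(1-\rho)/2-(b+1)\mathbf 1_D$. Integrate the inequality

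$$2f(\theta)f(s)\le f(\theta)^2\frac{v(s)}{v(\theta)}+f(s)^2\frac{v(\theta)}{v(s)}$$

against the symmetric measure $Q$. We obtain $\int f^2(1-Pv/v)\,d\omega\le\mathcal E(f)$. Therefore

$$\frac{1-\rho}{2}\int f^2d\omega\le\mathcal E(f)+(b+1)\int_Df^2d\omega,$$

and (3.3.2) completes the proof. ∎

*Proof of Theorem 3:* (i) By (2.2.2) at $\theta^*$ and Theorem 1(i), $Z\ge2^{-p/2}e^{2n\ell^*}$. Apply Lemma 2.

(ii) For the upper bound, apply Lemma 4 with $G=\{\theta^*\}$ to $f-\int f\,d\nu_{\theta^*}$.

For the lower bound we may assume $\Gamma^*>(pB+2)/n$, since $t_{\rm rel}\ge1$. Choose $\theta_1\in D$ such that $a=h(\theta_1,\theta^*)$ satisfies $\ell(\theta_1)-a\ge\Gamma^*-1/n$. Note that $a\ge\min_D\ell$. Let $W$ be the component of $\{\ell>a\}$ containing $\theta_1$. It does not contain $\theta^*$, for otherwise a path inside $W$ would contradict the definition of $a$.

Let $\tau_1$ maximize $\ell$ on $W$. It is a critical point. By (2.2.2), the ball of radius $r$ about $\tau_1$ lies in $W$, and the ball of radius $r$ about $\theta^*$ lies in $W^c$. Applying (2.3.1) at these two fixed points of $T$ gives

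$$\min\{\omega(W),\omega(W^c)\}\ge\tfrac14e^{-nr^2}e^{2n\ell(\tau_1)}\ge c\,e^{2n(a+\Gamma^*)}.$$

The quantity $Z\operatorname{Var}_\psi\mathbf 1_W$ is at least half of this minimum. By Lemma 2, $\mathcal E(\mathbf 1_W)=Q(W\times W^c)\le Cn^pe^{2na}$. The lower bound follows.

(iii) By (2.2.2), $\nu_\tau$ is carried by $A$ for every $\tau\in\Theta^*$. So Lemma 4 applies, with $G=\Theta^*$, to every $f$ vanishing on $A$. The positive semidefinite operator $\mathbf 1_{A^c}P\mathbf 1_{A^c}$ therefore has norm at most $1-1/t^*$, where $t^*=Cn^{3p/2}e^{2n\Gamma}$.

By (A1) and (2.3.3), the probability that $\theta^1,\dots,\theta^{t+1}$ all avoid $A$ is at most

$$\frac{2(\rho R+b)}{\delta}+e^{-2n\ell(\theta^0)+n\delta^2/4}\,Z\,(1-1/t^*)^t$$

for every $\delta>0$. Choose $\delta$ so that the first term is at most $\varepsilon/2$. By (3.3.1) and Lemma 2, the factor in front of $(1-1/t^*)^t$ is at most $e^{C'n}$. It suffices to take $t$ equal to a large multiple of $nt^*$. ∎

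*Remarks:*

(i) For $M=1$, the quantity $e^{2n\Gamma^*}$ is the square of the likelihood ratio across the critical barrier. Equivalently, the algorithm behaves like a sampler at inverse temperature $2M$ for the energy $-\log L$.

(ii) If every local maximizer is global, then $\Gamma=0$. For fixed $p,\rho,b,B$, SEM then comes within $pB$ of the maximal log-likelihood in a time polynomial in $N$. This holds however degenerate the saddle points are.

### 3.4. *Increasing the number of imputations*

The data are now fixed. We use $M$ imputations during $t_M\ge0$ consecutive iterations, called block $M$, for $M=1,2,\dots$, with $\sum t_M=\infty$. Let $d=N\Gamma$ be the critical depth in units of log-likelihood.

**Theorem 4**

*Suppose that (A1) holds, and let $\varepsilon>0$.*

*(i) If $t_M\ge e^{(2d+\varepsilon)M}$ for all large $M$, then from every starting point $L(\theta^t)\to L^*$ and $\operatorname{dist}(\theta^t,\Theta^*)\to0$ in probability.*

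*(ii) If $d>0$ and $t_M\le e^{(2d-\varepsilon)M}$ for all large $M$, then from every starting point $\limsup L(\theta^t)<L^*$ with positive probability.*

*In particular, with $\lceil c\log t\rceil$ imputations at iteration $t\ge2$, (i) applies when $2cd<1$ and (ii) applies when $2cd>1$.*

*Proof:* Constants may now depend on the data and on the levels chosen, but not on $M$. Call a step from $\theta$ to $s$ *$\delta$-regular* if $|s-T\theta|\le\delta$. By Chernoff's bound, uniformly for $\theta$ in a compact set,

$$P(\theta,\{|s-T\theta|>\delta\})\le Ce^{-cn}.\tag{3.4.1}$$

Suppose $\ell(\theta)\ge a$. By (2.3.3), the part of $P(\theta,\cdot)$ coming from $\delta$-regular steps is at most $e^{-2na+n\delta^2/4}\omega$. Since $\omega$ is invariant, this domination persists at all later times within a block. Take $\delta^2=4\eta$ and use Lemma 2. Whenever $a-\eta\ge\min_D\ell-1$, we get

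$$\sup_{\ell(\theta)\ge a}\ \sup_{t\ge0}\ P^t(\theta,\{\ell<a-\eta\})\le Ce^{-cn}.\tag{3.4.2}$$

(i) By (A1), $E|\theta^t|\le|\theta^0|+b/(1-\rho)$ for all $t$. So the states at which the blocks begin form a tight family. By Theorem 3(iii), the chain enters $A$ during block $M$ with probability tending to $1$.

Fix $0<\eta<1/3$. For large $M$, $A\subset\{\ell\ge\ell^*-\eta\}$. By the strong Markov property and (3.4.2), block $M$ ends in $\{\ell\ge\ell^*-2\eta\}$ with probability tending to $1$. Apply (3.4.2) again, now in block $M+1$. Uniformly over the times $t$ of that block, $\ell(\theta^t)\ge\ell^*-3\eta$ with probability tending to $1$. Convergence to $\Theta^*$ follows because the superlevel sets of $\ell$ are compact.

(ii) Put $\varepsilon'=\varepsilon/N$. We may assume $\varepsilon'<\Gamma$. Choose $\theta_1\in D$ such that $a_0=\sup_{\tau\in\Theta^*}h(\theta_1,\tau)$ satisfies $\ell(\theta_1)-a_0>\Gamma-\varepsilon'/4$. Let $W$ be the component of $\{\ell>a_0\}$ containing $\theta_1$. Its closure is compact and contains no global maximizer, so $\sup_W\ell<\ell^*$.

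By Sard's theorem, there is a regular value $a<\ell(\theta_1)$ of $\ell$ with $a-a_0>\Gamma-\varepsilon'/4$. Put $K=W\cap\{\ell\ge a\}$.

The gradient of $\ell$ is bounded away from $0$ near the level $a$. Hence, by (2.2.2), for some small $\eta\in(0,a-a_0)$, the inequality $\ell(\theta)\ge a-\eta$ implies $\ell(T\theta)\ge a+\eta$. Choose $\delta$, with $\delta^2\le\varepsilon'$, so small that $\ell\ge a$ within distance $\delta$ of $\{\ell\ge a+\eta\}$. Since $\ell\ge\ell(\theta)$ on $[\theta,T\theta]$, we obtain:

$$\text{a }\delta\text{-regular step from }W\cap\{\ell\ge a-\eta\}\text{ lands in }K.\tag{3.4.3}$$

Suppose a nonempty block $M$ begins in $K$. By (3.4.1), its first step is $\delta$-regular, and so lands in $K$, except with probability $Ce^{-cn}$. By the domination above and Lemma 2, the probability that this step is $\delta$-regular and that a later step of the block leaves $W$ is at most

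$$t_M\,e^{-2na+n\delta^2/4}\,Q(W\times W^c)\le Cn^pe^{-n\varepsilon'/4}.$$

By (3.4.2), the last state but one of the block lies in $\{\ell\ge a-\eta\}$, except with probability $Ce^{-cn}$. By (3.4.1) and (3.4.3), the last step then returns to $K$, again up to an event of probability $Ce^{-cn}$.

Thus, except with probability $Ce^{-cM}$, the block stays in $W$ and ends in $K$. These bounds are summable. So if a sufficiently late block $M_0$ ends in $K$, the chain remains in $W$ for ever with probability at least $1/2$.

Finally, take $M_0$ large with $t_{M_0}\ge1$. By (3.4.1) and (3.4.3) at $\theta_1$, $\mu_{M_0}(K)>0$. All the transition laws in that block are equivalent to $\mu_{M_0}$. Hence the block ends in $K$ with positive probability, whatever the starting point. ∎

*Remarks:*

(i) The boundary case $2cd=1$ is not decided.

(ii) If $d>0$, every schedule in which the number of imputations grows like a power of $t$ falls under (ii).

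## 4. Gaussian or not?

By Theorem 3(i), when $M=1$ and (A1), (A2) hold uniformly in $N$, the stationary SEM iterate loses $O(\log N)$ in log-likelihood. In fact (A2) plays no part in the proof of Theorem 3(i). The conclusion therefore holds whenever the imputed statistic stays in a fixed compact set. Among regular exponential families, this property singles out the Gaussian one.

**Theorem 5**

*Let the complete data be $N$ independent observations from a regular minimal natural exponential family, parametrized by its mean. Suppose that it is not a Gaussian family with fixed covariance. Then there are parameters $a_1\ne a_2$, a constant $w>0$, and for each large $N$ a binary observation $\mathbf x$, such that:*

*(i) $\mathbf x=1$ with probability tending to $1$ when the true parameter is $a_1$;*

*(ii) given $\mathbf x=1$, SEM stays in a fixed compact set and is ergodic;*

*(iii) its stationary distribution tends to the point mass at $a_2$, and under it $\log L\le\sup\log L-Nw/2$ with probability tending to $1$.*

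*Proof:* Let $\Phi^*$ be the convex conjugate of the cumulant function. The Kullback–Leibler divergence between two members of the family is

$$I(a,\theta)=\Phi^*(a)-\Phi^*(\theta)-\nabla\Phi^*(\theta)\cdot(a-\theta).$$

For $f(t)=\Phi^*(a+te)$, a Taylor expansion gives

$$I(a+te,a)-I(a,a+te)=-t^3f'''(0)/6+O(t^4).$$

If $I$ were symmetric, $\Phi^*$ would be quadratic and the family would be Gaussian with fixed covariance. Hence there are $a_1,a_2$ with $4w=I(a_1,a_2)-I(a_2,a_1)>0$.

Let $B_j$ be the ball of centre $a_j$ and radius $N^{-1/4}$, and let $S$ be the sample mean. Given $S$, set $\mathbf x=1$ with probability $1$ on $B_1$, with probability $e^{-Nw}$ on $B_2$, and with probability $0$ elsewhere. Then (i) holds, and the (unnormalized) likelihood of $\mathbf x=1$ is

$$L(\theta)=\Pr\nolimits_\theta(S\in B_1)+e^{-Nw}\Pr\nolimits_\theta(S\in B_2).$$

The chain lives on $B_1\cup B_2$. For each $N$, its transition laws have bounded density ratios. It therefore satisfies Doeblin's condition, which gives (ii).

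A change of measure from $a_j$ to $\theta$ gives $\Pr_\theta(S\in B_j)=e^{-NI(a_j,\theta)+o(N)}$, uniformly on compact sets. Since $w<I(a_1,a_2)$, it follows that $L=e^{o(N)}$ on $B_1$ and $L=e^{-Nw+o(N)}$ on $B_2$.

The probabilities of moving from $B_1$ to $B_2$, and from $B_2$ to $B_1$, are therefore

$$e^{-N(I(a_2,a_1)+w)+o(N)}\qquad\text{and}\qquad e^{-N(I(a_1,a_2)-w)+o(N)}.$$

In equilibrium the two flows are equal. So the stationary mass of $B_1$ is $e^{-2Nw+o(N)}$ times that of $B_2$, which proves (iii). ∎

The observation built here depends on the whole sample. Theorem 5 excludes a general result for other families; it does not say that SEM fails on each of their usual applications.

## 5. Convex censoring

Suppose that $\mathbf x$ gives the exact value of some linear functions of $\mathbf y$, and otherwise says only that $\mathbf y$ lies in a convex set. This covers probit regression and, when the covariance is known, missing, grouped and censored Gaussian data.

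By Prékopa's theorem, $\mu_M$ then has a density $e^{-n|s|^2/2}m(s)$ on an affine subspace, with $m$ log-concave. The variance inequality of Brascamp, Lieb (1976) gives $\nabla^2\Lambda\le I$. Hence $\ell$ is concave, and $\omega$, with density $e^{n\ell}m$, is log-concave.

**Theorem 6**

*Under convex censoring, the chain is ergodic if and only if $\Theta^*$ is nonempty and bounded. In that case, for all $u>0$,*

$$\psi\{\log L^*-\log L\ge(p\log2+u)/M\}\le e^{-u}.$$

*Moreover, if $v$ is $n$ times the largest eigenvalue of the variance matrix of $\psi$, then*

$$\max(1,2v)\le t_{\rm rel}\le C_0\{1+v\log(p+1)\},$$

*where $C_0$ is a universal constant.*

*Proof:* A concave function whose set of maximizers is nonempty and bounded decreases at least linearly at infinity. The criterion therefore follows from Theorem 1.

By concavity, $2\{\ell((\theta+\theta^*)/2)-\ell^*\}\ge\ell(\theta)-\ell^*$. So $\int(L/L^*)^{2M}\ge2^{-p}\int(L/L^*)^M$, and Theorem 1(iii) gives the tail bound.

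The measure $Q$ has density $e^{-n|\theta-s|^2/2}m(\theta)m(s)$. Under $Q/Z$, the increment $\theta-s$ is thus symmetric, with a density equal to $e^{-n|\cdot|^2/2}$ times a log-concave function. Its variance is at most $I/n$. Testing with linear functions gives $t_{\rm rel}\ge2v$.

For the upper bound we use the conductance argument of Lovász, Simonovits (1993). Since $\nabla^2\Lambda\le I$, Pinsker's inequality gives

$$\|P(\theta,\cdot)-P(\theta',\cdot)\|_{TV}\le\sqrt n\,|\theta-\theta'|/2.$$

Given a Borel set $E$, put

$$E_1=\{\theta\in E:P(\theta,E^c)<1/4\},\qquad E_2=\{\theta\notin E:P(\theta,E)<1/4\},$$

and let $E_3$ be the rest of the space. The sets $E_1$ and $E_2$ are at distance at least $n^{-1/2}$. By symmetry of $Q$, $\ Q(E\times E^c)/Z\ge\psi(E_3)/8$.

Let $\chi$ be the Cheeger isoperimetric constant of $\psi$. Then $\psi(E_3)\ge\chi n^{-1/2}\min\{\psi(E_1),\psi(E_2)\}$. Either $E_3$ carries half the mass of $E$ or of $E^c$, or else this minimum is at least $\frac12\min\{\psi(E),\psi(E^c)\}$. In both cases,

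$$Q(E\times E^c)/Z\ge\tfrac1{16}\min(1,\chi/\sqrt n)\,\min\{\psi(E),\psi(E^c)\}.$$

The spectral gap of a reversible chain is at least a universal constant times its squared conductance (Lawler, Sokal (1988)). Hence $t_{\rm rel}\le C_0(1+n/\chi^2)$.

Finally, for a log-concave law in dimension at most $p$, $\chi^{-2}$ is at most a universal constant times $\log(p+1)$ times the largest eigenvalue of the variance matrix (Klartag (2023)). ∎

*Remark:* Celeux, Diebolt (1988) use the stationary standard deviations of SEM as indicators of accuracy. Under convex censoring, the stationary variance matrix also determines the relaxation time, for every sample size and up to a factor logarithmic in the dimension.

## 6. Illustrations

### 6.1. *Missing signs and rotations*

Let $x_i=g_i(\theta+\epsilon_i)$, $i=1,\dots,N$. The $\epsilon_i$ are standard Gaussian, and the $g_i$ are unobserved orthogonal matrices drawn independently from a known law. This covers multireference alignment and the symmetric two-component mixture.

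The usual SEM draws the $g_i$ from their conditional law and returns $S=N^{-1}\sum g_i^{-1}x_i$. Assumptions (A1) and (A2) hold with

$$\rho=0,\qquad b=N^{-1}\sum|x_i|,\qquad B=\max\Big(1,N^{-1}\sum|x_i|^2\Big).$$

These constants are almost surely bounded as $N\to\infty$. So Theorem 3 applies uniformly in $N$, and Theorem 4 applies to each sample.

For uniform signs $g_i=\pm1$ and $M=1$, the stationary probability of a vector of signs is proportional to $\prod_j\cosh(x_j\cdot S)$. This is the form found by Peretto (1984).

In real phase retrieval and shuffled regression, each sample has finitely many completions. So (A1) again holds with $\rho=0$.

### 6.2. *Gaussian mixtures with unknown means*

Consider $N_0$ observations from a mixture of the laws $\mathcal N(\theta_k,I)$ with known weights. Multiply the likelihood by the penalty $\exp(-\lambda\sum|\theta_k|^2/2)$, with $\lambda>0$.

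Take as complete data independent vectors $y_{ik}\sim\mathcal N(\theta_k,I)$, of which exactly one, with a hidden label, is observed for each $i$. Add fictitious records $y_{0k}\sim\mathcal N(\theta_k,I/\lambda)$, observed to be $0$.

The S-step draws the labels as usual, and draws each unobserved $y_{ik}$ from $\mathcal N(\theta_k,I)$. The M-step returns $\sum_{i\ge1}y_{ik}/(N_0+\lambda)$. Assumption (A1) holds with $\rho=N_0/(N_0+\lambda)$.

By Theorem 4(i), this algorithm, with a slow enough logarithmic schedule, converges in probability to the set of global maximizers of the penalized likelihood. This holds for every data set and starting point, with no separation condition. The algorithm differs from the classical SEM for mixtures, which imputes the labels only and is not covered by our results.

### 6.3. *A slowly decreasing likelihood*

Let $y\sim\mathcal N(\theta,1)$, and suppose that we observe only an event whose conditional probability is $(1+|y|)^{-\alpha}$, with $\alpha>0$. Then $L(\theta)$ is of order $(1+|\theta|)^{-\alpha}$, so the ML estimate always exists. By Theorem 1, the chain is ergodic exactly when $2M\alpha>1$. For $\alpha\le1/2$, SEM drifts to infinity in probability. For $1/2<\alpha\le1$, it is ergodic although the posterior distribution under a flat prior is improper.
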